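# Fitting Junctions in One Pass: How Many Continuous Proposals Are Needed?

Claude

*Autonomous unpublished manuscript*

## Abstract

The field of junctions explains each image patch by a free vertex and $M$ angles, which it finds by search. We determine how far a feedforward predictor can replace that search. The predictor computes $k$ proposals, each an arbitrary continuous function of the patch, and keeps the best. We study worst-case least-squares error on grayscale patches, with a continuous domain and constant wedge colors. For noiseless $M$-junctions, $M\ge3$, arbitrary accuracy requires exactly **four** proposals, or exactly **three** if each proposal may use extra angles. For $M=3$ and adversarial noise of any fixed positive amplitude, coming within $\varepsilon$ of the optimal residual requires $\varepsilon^{-4/3}$ proposals, up to logarithmic factors, and this many suffice. The last lower bound does not depend on how junctions are parametrized.

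## 1. Introduction

A generalized junction describes edges, bars, corners and junctions with one short list of numbers. Verbin and Zickler [1] showed that fitting these numbers in every patch recovers boundaries at very low SNR. They also proved that one greedy sweep finds the optimal angles when there is no noise and the vertex is known. With an unknown vertex, their method relies on repeated searches, and they list its speed relative to feedforward networks as a limitation. Later work predicts the parameters with a network [2].

Can a feedforward predictor have an optimality guarantee like that of the greedy sweep, without being given the vertex? We put no limit on its size or training. We assume only that its proposals, which we call *heads*, depend continuously on the patch. The number of heads needed to come within a small $\varepsilon$ of the best fit is as follows.

| Input patches | Each head outputs | Heads needed |
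|---|---|---|
| Noiseless $M$-junctions, $M\ge3$ | vertex and $M$ angles | exactly 4 |
| Noiseless $M$-junctions, $M\ge3$ | vertex and more than $M$ angles | exactly 3 |
| 3-junctions with adversarial noise of fixed amplitude $\sigma>0$ | a 3-junction, as parameters or as an image | $\varepsilon^{-4/3}$, up to logarithms |

The noiseless obstruction comes from letting the vertex leave the patch. Junctions with equal wedge areas and a staircase of colors form a copy of the rotation group, so fitting junctions contains the problem of estimating a 3D rotation. The noisy obstruction comes from a patch, arbitrarily close to a clean edge, that has a two-parameter family of exactly optimal T-junctions.

Section 3 sets up the problem and Section 4 states the results. Complete proofs are in the supplement.

## 2. Related Work

**Junction fitting.** The guarantee in [1] assumes a known vertex and no noise. A volumetric extension [3] also initializes by coordinate search. Boundary Attention [2] is feedforward and is evaluated experimentally. We know of no earlier bound on the number of proposals needed to fit junctions.

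**Topological obstructions.** Counting the continuous pieces of an algorithm goes back to Smale [4], and related covering questions arise in list replicability [5]. Zhou et al. [6] studied discontinuities of rotation representations. The closest work is by Xiang and Li [7], who proved that converting rotations to quaternions takes exactly four continuous maps. Our lower bound of four uses their Borsuk–Ulam argument. The identification of equal-measure fans with orthonormal frames is due to Bárány and Matoušek [8]. Junction fitting adds unlabeled wedges, vanishing wedges, patches with no unique vertex, and noise.

**Approximation by half-planes.** The rate $k^{-3/4}$ for $k$-term approximation by half-plane indicators is known from the theory of shallow networks [9, 10]. Our counting argument follows the use of oscillating ridge functions in that literature. The new steps are a fixed-point reduction from heads to sparse approximation, and the patch that makes this reduction effective.

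## 3. Feedforward Junction Fitting

Let $\Omega=[-\frac12,\frac12]^2$, and let $\mathcal I$ be the set of patches $I:\Omega\to[0,1]$ with the $L^2$ norm $\|\cdot\|$. Parameters $\theta=(v,\phi_1,\dots,\phi_M)\in\mathbb R^{M+2}$ divide $\Omega$ into wedges about the vertex $v$. The *residual* $\ell(I,\theta)$ is the squared error left after replacing $I$ by its mean on each wedge.

Let $\mathcal J_M\subset\mathcal I$ be the closure of the set of $M$-junction images. Taking the closure adds parallel strips, whose vertex is at infinity. Put $\ell^*(I)=\min_{f\in\mathcal J_M}\|I-f\|^2$.

A *head with $M'$ angles* is a continuous map $F:\mathcal I\to\mathbb R^{M'+2}$. Continuous circle-valued angles are included, since $\mathcal I$ is convex and they lift to real angles. Heads $F_1,\dots,F_k$ are *$\varepsilon$-accurate at noise $\sigma$* if
$$\min_i\ell(I,F_i(I))\le\ell^*(I)+\varepsilon$$
for every $I\in\mathcal I$ such that $\|I-f\|_\infty\le\sigma$ for some $f\in\mathcal J_M$.

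### 3.1. Area Coordinates

Write $v=\zeta/(1-|\zeta|)$, where $\zeta$ lies in the closed unit disk $\mathbb D\subset\mathbb C$. For finite $v$ define
$$\beta(v,\phi)=\int_\Omega\arg_\phi(x-v)\,dx,\qquad \Phi_\zeta(x)=\beta\big(v,\arg(x-v)\big)\bmod 2\pi,$$
where $\arg_\phi$ takes values in $[\phi,\phi+2\pi)$. Advancing $\phi$ increases $\beta$ by $2\pi$ times the area swept. Hence $\Phi_\zeta$ sends area to the uniform probability measure on the circle. Up to null sets, wedges are preimages of arcs with endpoints $b_j=\beta(v,\phi_j)$. We call the $b_j$ *cuts*.

For $\zeta=e^{i\psi}$ set $\Phi_\zeta(x)=\psi+\pi+2\pi a_\psi(x)$. Here $a_\psi(x)$ is the area of $\Omega$ to the left of the line through $x$ with direction $e^{i\psi}$. With this definition, $\zeta_n\to\zeta$ in $\mathbb D$ implies $\Phi_{\zeta_n}\to\Phi_\zeta$ almost everywhere. Since $a_\psi+a_{\psi+\pi}=1$,
$$\Phi_{-\zeta}=2\psi+\pi-\Phi_\zeta\qquad(\zeta=e^{i\psi}).\tag{1}$$

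Let $\mathcal G_M$ be the compact set of $[0,1]$-valued step functions on the circle with at most $M$ arcs. The map $(g,\zeta)\mapsto g\circ\Phi_\zeta$ is continuous, and is an isometry in $g$. Therefore
$$\mathcal J_M=\{g\circ\Phi_\zeta: g\in\mathcal G_M,\ \zeta\in\mathbb D\},$$
and this set is compact.

Every head gives a continuous map to the coordinates $(\zeta,b)\in\mathbb D\times\mathbb R^{M'}$. Conversely, given such a map, replace $\zeta$ by $(1-\tau)\zeta$ and solve $(1-\tau)\beta(v,\phi_j)+\tau\phi_j=b_j$. The left side is strictly increasing in $\phi_j$, so this defines a head. Its cuts differ from $b_j$ by at most $2\pi\tau$, and the change in residual tends to zero with $\tau$, uniformly in $I$. We may thus construct heads in area coordinates.

### 3.2. Vertices

Call $f\in\mathcal J_M$ *degenerate* if it is constant or a single straight edge. Call $\zeta$ a *vertex of $f$* if every jump segment of $f$ lies on a line through the corresponding finite or infinite point.

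A nondegenerate $f$ has jumps on two distinct lines. Its vertex is therefore unique, apart from the choice $\pm\zeta$ at infinity. For any $f\in\mathcal J_M$ and any vertex $\zeta$ of $f$, we have $f=g\circ\Phi_\zeta$ with $g\in\mathcal G_M$. If $f$ is degenerate, then $g\in\mathcal G_2$.

For nonzero $z=(p,s)\in\mathbb R^2\times[0,\infty)$, put $[z]=p/(|p|+s)\in\mathbb D$. Choose test functions $\chi_n$ that are $C^1$-dense in the unit ball of $C^1_c(\operatorname{int}\Omega)$, and set
$$Q_I(z)=\sum_{n\ge1}2^{-n}\Big(\int_\Omega I\,\operatorname{div}\big((sx-p)\chi_n\big)\,dx\Big)^2.$$
This is a weak, homogeneous form of the Förstner corner criterion [11]. It is a convex quadratic in $z$, and is uniformly continuous in $(I,z)$ for bounded $z$. It vanishes exactly when $(sx-p)\cdot\nabla I=0$ as a distribution. For a junction image, this says that $[z]$ is a vertex.

## 4. Analysis

### 4.1. Lower Bounds Without Noise

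**Theorem 1.** *(a) For each $M\ge3$ there is $\varepsilon_M>0$ such that any three heads with $M$ angles all have residual greater than $\varepsilon_M$ on some noiseless $M$-junction. Its wedges can be taken to have equal areas and colors $0,\frac1M,\dots,\frac{M-1}M$.*

*(b) There is an absolute $\varepsilon_*>0$ such that any two heads, with any number of angles, both have residual greater than $\varepsilon_*$ on some noiseless black-and-white 2-junction. This holds even if only their vertices are continuous.*

*Proof sketch (full proof in S1).* The junctions in (a) are parametrized by $S^3/\{\pm1\}$. Each head defines an odd function on $S^3$ that is nonzero wherever the head succeeds, and three odd functions have a common zero. Part (b) uses a family of tapered bars in the same way. ∎

By (b), two continuous vertex detectors cannot supply the known vertex assumed in [1], even when followed by exhaustive search over the angles.

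### 4.2. Matching Predictors

The following procedure turns a continuous vertex $\zeta(I)$ and a continuous first cut $t(I)\in\mathbb R$ into a head. For a tolerance $\eta>0$ and $a\le b$, let
$$V(a,b)=\min_c\int_{\Phi_\zeta^{-1}[a,b]}(I-c)^2\,dx+\frac{\eta(b-a)}{4\pi}.$$
Let $T(a)$ be the unique $b>a$ with $V(a,b)=\eta$.

> **Algorithm 1: A continuous head with $M'$ angles**
>
> 1. Compute $\zeta(I)$ and set $b_1\leftarrow t(I)$.
> 2. For $j=2,\dots,M'$, set $b_j\leftarrow\min\{T(b_{j-1}),\,b_1+2\pi\}$.
> 3. Return $(\zeta,b_1,\dots,b_{M'})$.

**Theorem 2.** *For every $M\ge3$ and $\varepsilon>0$, there are four heads with $M$ angles that are $\varepsilon$-accurate at noise $0$. Three heads suffice if they have $M'>M$ angles.*

*Proof sketch (full proof in S2).* Minimizing $Q_I$ over a sector of $\mathbb D$ finds a vertex whenever the sector contains one. If there is a spare cut, any $t$ works. The remaining junctions are covered by four sets, on each of which the vertex and one true cut can be chosen continuously. ∎

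### 4.3. Noise

**Theorem 3.** *Let $M=3$ and $\sigma>0$, and let $k(\varepsilon)$ be the least number of heads with three angles that are $\varepsilon$-accurate at noise $\sigma$. There are constants $c_\sigma,C>0$ such that, for all sufficiently small $\varepsilon$,*
$$c_\sigma\,\frac{\varepsilon^{-4/3}}{\log^2(1/\varepsilon)}\ \le\ k(\varepsilon)\ \le\ C\,\varepsilon^{-4/3}\log^{2/3}(1/\varepsilon).$$
*The lower bound also holds for arbitrary continuous maps $G_i:\mathcal I\to\mathcal J_3$, with residual $\|I-G_i(I)\|^2$. The upper bound holds on all of $\mathcal I$ and for every $M$, with $C$ depending only on $M$.*

*Proof sketch (full proof in S3 and S4).* Suppose $k$ heads are accurate near a patch. A fixed-point argument shows that every average of that patch's optimal fits is close to an average of just $k$ junctions. We construct a patch with too many such averages. For the upper bound, we compress all wedge integrals continuously into about $\varepsilon^{-4/3}$ numbers. ∎

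## 5. Limitations

The bounds are worst-case. They do not estimate the probability of failure under Gaussian noise, or the error of a boundary map averaged over overlapping patches. They do not constrain the search in [1], whose minimizations are discontinuous. The constants $\varepsilon_M$, $\varepsilon_*$ and $c_\sigma$ come from compactness and are not explicit.

The upper bounds count heads and say nothing about network size. The growth in Theorem 3 requires increasing resolution, since on a fixed $R\times R$ pixel grid the covering argument of S4 gives $R^2+1$ heads. The noisy lower bound is proved only for $M=3$, the default in [1].

---

# Supplemental Material

## S1. Complete Proof of Theorem 1

We use the Borsuk–Ulam theorem: every continuous odd map $S^n\to\mathbb R^n$ has a zero.

Let $\Gamma$ be the staircase on the circle that equals $j/M$ on $[2\pi j/M,2\pi(j+1)/M)$, for $0\le j<M$. Call the images $\Gamma(\pm(\Phi_\zeta-b))$ *fans*.

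**Lemma 1.** *There is a continuous map $q\mapsto f_q$ from $S^3$ onto the fans, with $f_q=f_{q'}$ exactly when $q'=\pm q$. There are also continuous maps $q^\pm:\mathbb D\times\mathbb R\to S^3$ with $f_{q^\pm(\zeta,b)}=\Gamma(\pm(\Phi_\zeta-b))$.*

*Proof.* Write $q=(q_1,q_2)\in\mathbb C^2$ and $\alpha_j=\arg q_j$. Set
$$f_q=\begin{cases}\Gamma(\Phi_\zeta-2\alpha_1),\quad \zeta=\overline{q_2/q_1},&\text{if }|q_2|\le|q_1|,\\ \Gamma(\pi-2\alpha_2-\Phi_\zeta),\quad \zeta=-q_1/q_2,&\text{if }|q_1|\le|q_2|.\end{cases}$$
When $|q_1|=|q_2|$, the two formulas agree by (1) with $\psi=\alpha_1-\alpha_2$. So $f_q$ is continuous, and clearly $f_{-q}=f_q$.

Since $M\ge3$, a fan is nondegenerate. It determines $\zeta$, up to the identification just checked. Given $\zeta$, it determines the sign and the shift of the staircase. Hence it determines $\pm q$. Finally, take
$$q^+=\frac{e^{ib/2}(1,\bar\zeta)}{\sqrt{1+|\zeta|^2}},\qquad q^-=\frac{e^{i(\pi-b)/2}(-\zeta,1)}{\sqrt{1+|\zeta|^2}}.\qquad∎$$

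*Proof of (a).* By Lemma 1 and compactness, there is $0<d<M^{-3/2}$ such that $\|f_q-f_{q'}\|<d$ implies $\langle q,q'\rangle\ne0$ in $\mathbb R^4$.

For $\theta=(\zeta,b_1,\dots,b_M)$, index the $2M$ vectors $q^\pm(\zeta,b_j)$ as $q^\lambda(\theta)$. Define
$$d_\lambda=\|f_q-f_{q^\lambda(\theta)}\|,\qquad U(q,\theta)=\sum_\lambda(d-d_\lambda)_+\,\langle q,q^\lambda(\theta)\rangle.$$
The function $U$ is continuous, and is odd in $q$.

Suppose $\ell(f_q,\theta)=0$. Then the wedges of $\theta$ are the $M$ level sets of $f_q$, the point $\zeta$ is a vertex of $f_q$, and the cuts are the jumps of its staircase. The fans $f_{q^\lambda(\theta)}$ are thus $2M$ distinct colorings of these level sets, and one of them is $f_q$. Each of the others differs from $f_q$ by at least $1/M$ on area at least $1/M$.

So one $d_\lambda$ is less than $d$ and all the others exceed $d$. This condition is open and is $2\pi$-periodic in each cut. By compactness it holds whenever $\ell(f_q,\theta)\le\varepsilon_M$, for some $\varepsilon_M>0$. It implies $U(q,\theta)\neq0$.

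Given three heads, the map $q\mapsto\big(U(q,F_i(f_q))\big)_{i=1}^3$ is continuous and odd. At one of its zeros, all three residuals exceed $\varepsilon_M$. ∎

*Proof of (b).* For a unit vector $e$ and $t\in[-1,1]$, let $f_{e,t}\in\mathcal J_2$ be the indicator of
$$|x\cdot e^\perp|\le\tfrac14(1-t\,x\cdot e).$$
Then $f_{-e,-t}=f_{e,t}$, and $Q_{f_{e,t}}$ vanishes only on multiples of $(e,t)$.

Consider the triples $(e,t,z)$, with $z=(p,s)$ a unit vector and $s\ge0$, for which either $e\cdot p=0$, or $t=1$ and $e\cdot p\le0$. They form a compact set on which $Q_{f_{e,t}}(z)$ has a positive minimum. Every junction $g$ with vertex $[z]$ has $Q_g(z)=0$, whatever its number of angles. By uniform continuity, $\|f_{e,t}-g\|^2>\varepsilon_*$ for all such triples and junctions, with $\varepsilon_*>0$ absolute.

Suppose that on each $f_{e,t}$ one of two heads has residual at most $\varepsilon_*$. Let $v_1,v_2$ be their vertices and put $u(e,t)=(e\cdot v_1,e\cdot v_2)$. This map is continuous and odd. It never vanishes, and it has a positive entry when $t=1$.

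Extend $u$ to $1\le t\le2$ by interpolating linearly to the constant $(1,1)$, and to $-2\le t\le-1$ by oddness. No zero is created. Collapsing the circles $t=\pm2$ to points gives an odd map $S^2\to\mathbb R^2$ without zeros, a contradiction. ∎

In both parts the failure persists on nearby patches, so the example can be given a finite vertex.

## S2. Complete Proof of Theorem 2

**Lemma 2.** *Algorithm 1 is continuous. If some $M'$ cuts about $\zeta$, one of them at $t$, have residual at most $\eta/2$, then its output has residual at most $M'\eta$.*

*Proof.* The function $V$ is continuous in $(I,\zeta,a,b)$. It increases strictly from $0$ to $\infty$ in $b$, and it decreases in $a$. Hence $T$ is continuous in $(I,\zeta,a)$ and nondecreasing in $a$.

Write the given cuts as $t=a_1\le\dots\le a_{M'+1}=t+2\pi$. Then $V(a_j,a_{j+1})\le\eta$, so $T(a_j)\ge a_{j+1}$. By induction $T^{M'}(t)\ge t+2\pi$. Thus every output arc, including the last, lies in an arc $[a,T(a)]$ and contributes at most $\eta$. ∎

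Let $S\subset\mathbb D$ be a closed sector with apex $0$ and opening less than $\pi$, bounded by unit vectors $e,e'$. Let $\Delta$ be the triangle with corners $(0,1)$, $(e,0)$ and $(e',0)$. Then $0\notin\Delta$ and $[\Delta]=S$. For $0<\tau<1$, let $z_S^\tau(I)$ minimize $Q_I(z)+\tau|z|^2$ over $\Delta\cap\{s\ge\tau\}$.

**Lemma 3.** *The map $z^\tau_S$ is continuous. If $f_n\to f\in\mathcal J_M$, $\tau_n\to0$, and $f$ has a vertex in $S$, then every limit point of $z_S^{\tau_n}(f_n)$ represents a vertex of $f$ in $S$.*

*Proof.* The minimizer is unique by strict convexity, so it is continuous. Take $z\in\Delta$ with $Q_f(z)=0$. Comparison with $(1-\tau_n)z+\tau_n(0,1)$ shows that the minimum values tend to zero. ∎

Call $(g,\zeta)\in\mathcal G_M\times\mathbb D$ *rigid* if $\operatorname{dist}(g,\mathcal G_{M-1})^2\ge\eta/4$. Rigid pairs form a compact set. On it, $g$ has exactly $M$ jumps, and these vary continuously as an unordered set. The image $g\circ\Phi_\zeta$ is nondegenerate, because $M\ge3$.

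Let $H_1,H_2$ be the closed half-disks bounded by the diameter with ends $\pm1$. Let $H_3,H_4$ be those bounded by the diameter with ends $\pm e^{i\pi/M}$.

**Lemma 4.** *The images of rigid pairs are covered by compact sets $\mathcal R_1,\dots,\mathcal R_4$. On $\mathcal R_i$ one can continuously choose a vertex $\zeta_i\in H_i$ and a real number $t_i$ that is a jump of the corresponding $g$.*

*Proof.* Let $\omega(g)$ be the sum of the jump locations minus $M\pi/2$, modulo $2\pi$. Choose a continuous $\kappa:\mathbb D\to[-\frac12,\frac12]$ with $\kappa(\pm1)=\frac12$ and $\kappa(\pm e^{i\pi/M})=-\frac12$. Let $P_i$ consist of the rigid pairs with $\zeta\in H_i$ and
$$\sin\omega\ge\kappa(\zeta)\quad(i=1,2),\qquad\sin\omega\le\kappa(\zeta)\quad(i=3,4).$$
These compact sets cover all rigid pairs.

Suppose two different pairs in $P_i$ have the same image. Their vertices are then opposite points at infinity, so they are the ends $\pm e^{i\psi}$ of the diameter, with $\psi\in\{0,\pi/M\}$. By (1), their jumps are related by $b\mapsto2\psi+\pi-b$. Hence $\omega'=2M\psi-\omega=-\omega$ modulo $2\pi$. But $\sin\omega$ and $\sin(-\omega)$ cannot both be at least $\frac12$, or both at most $-\frac12$. So $P_i$ maps homeomorphically onto its image $\mathcal R_i$, and this defines $\zeta_i$.

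On $P_i$, the angle $\omega$ has a continuous real representative $\tilde\omega$, lying in $[-\pi/6,7\pi/6]$ for $i=1,2$ and in $[5\pi/6,13\pi/6]$ for $i=3,4$. List the jumps as real numbers $b_1<\dots<b_M<b_1+2\pi$. Advancing the list by one jump adds $2\pi$ to its sum. Exactly one list therefore has sum $\tilde\omega+M\pi/2$, and this list varies continuously. Put $t_i=b_1$. ∎

*Proof of Theorem 2.* Take $\eta=\varepsilon/(2M)$, which leaves room for the conversion from area coordinates. Extend $\zeta_i$ and $t_i$ to maps $\mathcal I\to\mathbb D$ and $\mathcal I\to\mathbb R$ by Tietze's theorem.

Trim an angle $\pi/(4M)$ from each side of $H_i$ to obtain a sector $S_i$. The four sectors still cover $\mathbb D$. Put $w_i(I)=(1-\operatorname{dist}(I,\mathcal R_i)/\tau)_+$ and
$$z_i=w_i\,(\zeta_i,1-|\zeta_i|)+(1-w_i)\,z^\tau_{S_i}.$$
This vector is nonzero when $w_i=1$, and has positive last coordinate otherwise. Head $i$ runs Algorithm 1 with vertex $[z_i]$ and first cut $t_i$. We claim that for some $\tau$, every $f\in\mathcal J_M$ gets residual at most $M\eta$ from some head.

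Otherwise there are $\tau_n\to0$ and $f_n=g_n\circ\Phi_{\zeta_n}$ on which all heads fail. On $\mathcal R_i$, head $i$ has an exact vertex and an exact first cut, so it succeeds by Lemma 2. Hence no $(g_n,\zeta_n)$ is rigid. Pass to a subsequence along which $g_n\to g$, $\zeta_n\to\zeta$ within one sector $S_i$, and $w_i(f_n)$ and $z^{\tau_n}_{S_i}(f_n)$ converge. Put $f=g\circ\Phi_\zeta$.

By Lemma 3, the limit of $z^{\tau_n}_{S_i}(f_n)$ represents a vertex $\hat\zeta\in S_i$ of $f$. There are two cases.

- If $f\notin\mathcal R_i$, then $w_i(f_n)=0$ for large $n$.
- If $f\in\mathcal R_i$, then $\zeta_i(f)=\hat\zeta$. Indeed, both are vertices of a nondegenerate image, both lie in $H_i$, and $\hat\zeta$ is not an end of the diameter.

In both cases $[z_i(f_n)]\to\hat\zeta$.

Write $f=\hat g\circ\Phi_{\hat\zeta}$. If $f$ is degenerate then $\hat g\in\mathcal G_2$. If not, $\hat g$ is $g$ or a reflection of $g$. Either way, $\operatorname{dist}(\hat g,\mathcal G_{M-1})^2\le\eta/4$. So for large $n$, some $M-1$ cuts about $[z_i(f_n)]$ fit $f_n$ with residual at most $\eta/2$. Adding a cut at $t_i(f_n)$ does not increase the residual. By Lemma 2, head $i$ succeeds, a contradiction.

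For $M'>M$, take $\eta=\varepsilon/(2M')$ and cover $\mathbb D$ by three sectors $S$ of opening $2\pi/3$. Use the vertices $[z^\tau_S]$ and $t=0$. If $f_n\to f$ were failures with $\tau_n\to0$, then Lemma 3 would give a head whose vertices converge, along a subsequence, to a vertex of $f$. The $M$ true cuts of $f$, together with the cut at $0$, would satisfy Lemma 2 for large $n$. ∎

## S3. Lower Bound in Theorem 3

The image fitted by a head depends continuously on $I$. This is because wedge means are continuous for wedges of positive area, and are always bounded. So it suffices to treat continuous maps $G_i:\mathcal I\to\mathcal J_3$.

### S3.1. From Heads to Sparse Averages

**Lemma 5.** *Let $I_0$ take values in $[\eta,1-\eta]$, where $\eta>0$. Suppose that $G_1,\dots,G_k$ are $\varepsilon$-accurate on $K=\{I:\|I-I_0\|_\infty\le\eta\}$. Then every convex combination $u$ of optimal fits to $I_0$ is within $(1+1/\eta)\varepsilon$ in $L^1$ of a convex combination of $k$ members of $\mathcal J_3$.*

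*Proof.* On $K$, choose weights $\lambda_i(I)$ that sum to one and are proportional to
$$\big(\ell^*(I)+2\varepsilon-\|I-G_i(I)\|^2\big)_+.$$
They are well defined and continuous. Put $\bar g(I)=\sum_i\lambda_i(I)G_i(I)$, and let $\operatorname{clip}$ denote truncation to $[-1,1]$. The map
$$I\mapsto I_0-\eta\operatorname{clip}\big((\bar g(I)-u)/\varepsilon\big)$$
sends the closed convex set $K$ continuously into a compact subset of $K$, since $\mathcal J_3$ is compact. By Schauder's theorem it has a fixed point $I$.

Write $u=\sum_j\mu_jf_j$, with each $f_j$ optimal for $I_0$. At the fixed point,
$$\begin{aligned}2\varepsilon&\ge\sum_i\lambda_i\|I-G_i\|^2-\sum_j\mu_j\|I-f_j\|^2\\&=\Big[\sum_i\lambda_i\|I_0-G_i\|^2-\ell^*(I_0)\Big]-2\langle I-I_0,\bar g-u\rangle\\&\ge2\eta\big(\|\bar g-u\|_1-\varepsilon\big).\end{aligned}$$
The last step uses that the bracket is nonnegative and that $t\operatorname{clip}(t/\varepsilon)\ge|t|-\varepsilon$. ∎

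### S3.2. A Patch With Many Optimal Fits

Affine changes of position and gray level preserve junctions and multiply residuals by a constant. So we may take the patch to be $H\cup B$, with $H=[-1,1]^2$ and $B=[-1,1]\times[-3,-1]$, and allow real colors. From here on, $(a,b)$ denotes the line $x=a+by$.

**Lemma 6.** *There are $r\in(0,\frac12)$ and a mean-zero function $h:H\to[-2,2]$ with the following properties. The least residual of a two-color fit across a line is $\rho=\int_Hh^2-4$. Every line with $|a|+|b|\le r$ attains it, with colors $\sqrt{\frac{1+a}{1-a}}$ on the right and $-\sqrt{\frac{1-a}{1+a}}$ on the left. Every optimal line has $|a|+|b|<\frac12$.*

*Proof.* Let $L_j$ be the Legendre polynomials, and put $k_d(y)=\sum_{j\le d}(j+\frac12)L_j(0)L_j(y)$. Then $|k_d|\le(d+1)^2$ on $[-1,1]$, and $\int_{-1}^1k_dp=p(0)$ for every polynomial $p$ of degree at most $d$. Expand $2\sqrt{1-x^2}=\sum_ds_dx^d$ and define
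$$P(x,y)=\sum_ds_dx^dk_d(y).$$
This series and its $x$-derivative converge locally uniformly for $|x|<1$, and $P$ is even in $x$. Integrating term by term gives
$$\int_{-1}^1P(a+by,y)\,dy=2\sqrt{1-a^2}\qquad(|a|+|b|<1).\tag{2}$$

Fix $r_0\in(0,\frac12)$ such that $|\partial_xP|\le1$ for $|x|\le r_0$. For $0<r<r_0$, let
$$h=-\partial_xP\quad(|x|\le r),\qquad h=\sqrt{\tfrac{1+r}{1-r}}\,\operatorname{sign}x\quad(|x|>r).$$
Then $h$ is odd in $x$ and $|h|\le2$. For $|x|\le r_0$,
$$0<\int_x^1h(x',y)\,dx'\le P(x,y)-P(r,y)+\sqrt{1-r^2}.$$
The upper bound is an equality for $|x|\le r$. It persists for $r<|x|\le r_0$ because there $|\partial_xP|\le1\le|h|$.

Let $|a|+|b|\le r_0$, and let $S$ be the integral of $h$ to the right of the line. By (2), $0<S\le2\sqrt{1-a^2}$, with equality if $|a|+|b|\le r$. The two sides have areas $2(1\mp a)$. The fit therefore lowers the residual from $\int_Hh^2$ by $S^2/(1-a^2)\le4$. When $|a|+|b|\le r$, equality holds and the colors are as stated.

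For the function $\operatorname{sign}x$, the decrease equals $4$ only at the line $x=0$. By compactness it is bounded away from $4$ on lines outside the neighborhood $|a|+|b|<r_0$. Since $h\to\operatorname{sign}x$ in $L^2$ as $r\to0$, all those lines are suboptimal for small $r$. ∎

Let $I_0$ equal $h$ on $H$ and a constant $\Lambda$ on $B$. For $|a|+|b|\le r$, let $g_{a,b}$ be the T-junction that equals $\Lambda$ on $B$ and the fit from Lemma 6 on $H$. Its residual is $\rho$.

**Lemma 7.** *For all large $\Lambda$, every $g_{a,b}$ is a globally optimal 3-junction fit to $I_0$.*

*Proof.* Suppose there are 3-junctions with residual less than $\rho$ along a sequence $\Lambda\to\infty$. Call a wedge *bright* if its color is at least $\Lambda/2$, and *dark* otherwise. The bright part of $H$ and the dark part of $B$ have area $O(\Lambda^{-2})$.

Pass to a subsequence on which the area coordinates converge and the labels are constant. In the limit, the dark wedges fill $H$ and the bright ones fill $B$. Clipping dark colors to $[-2,2]$ cannot increase the error on $H$. So the limiting dark wedges fit $h$ with residual at most $\rho<\int_Hh^2$. There must then be two of them with positive area, and the third wedge is $B$.

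Only the ray between the dark wedges meets the interior of $H$. It divides $H$ along a full chord, and this chord is an optimal line for $h$. By Lemma 6, that line meets the top edge of $B$ at an interior point of the patch, which must be the limiting vertex. The limit is thus a T-junction whose dark wedges have angles less than $\pi$.

Far along the sequence, both dark wedges are therefore convex, and they lie on opposite sides of the line through their common ray. Extend their clipped colors to the two sides of that line in $H$. The error does not increase on the dark wedges. On the bright wedge, the squared error falls from at least $(\Lambda/2-2)^2$ to at most $16$. This gives a fit across a line with residual less than $\rho$, contradicting Lemma 6. ∎

Fix such a $\Lambda\ge\max\{8,2/\sigma\}$. The rescaled patch $\frac14+I_0/(2\Lambda)$ takes values in $[\frac18,\frac34]$ and is uniformly within $\sigma/2$ of a clean edge. So Lemma 5 applies with $\eta=\min\{\sigma/2,1/8\}$. We keep the unscaled coordinates, and let the constants $c,C$ below depend on $\sigma$.

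### S3.3. Counting

Fix a large integer $n$. Put $\delta=r/(4n)$, $a_i=2i\delta$ and $b_j=j\delta$ for $1\le i,j\le n$. Then $|a_i\pm\delta|+|b_j|\le r$. Set $\tilde g_{a,b}=\frac12\sqrt{1-a^2}\,g_{a,b}$. On $H$,
$$\tilde g_{a,b}=\mathbf 1[x>a+by]-\tfrac{1-a}2.$$
Hence, with $\varphi=\mathbf 1_{(-\delta,0)}-\mathbf 1_{(0,\delta)}$, we have on $H$
$$\tilde g_{a_i-\delta,b_j}-2\tilde g_{a_i,b_j}+\tilde g_{a_i+\delta,b_j}=\varphi(x-a_i-b_jy)=:\varphi_{ij}.$$

For signs $\xi\in\{\pm1\}^{n\times n}$, define
$$W_\xi=\sum_{i,j}\Big[(2+\xi_{ij})\big(\tilde g_{a_i-\delta,b_j}+\tilde g_{a_i+\delta,b_j}\big)+(2-2\xi_{ij})\,\tilde g_{a_i,b_j}\Big].$$
This is a nonnegative combination of optimal fits, with total weight at most $3n^2$. On $H$ it equals a fixed function plus $A\xi=\sum_{i,j}\xi_{ij}\varphi_{ij}$.

**Few heads give a small net.** A wedge is an intersection or union of two half-planes, so $\mathcal J_3$ has an $\varepsilon$-net in $L^1$ of size $\varepsilon^{-C}$. The simplex of $k$ weights has an $\varepsilon$-net in $\ell^1$ of size $(3/\varepsilon)^k$. Apply Lemma 5 to each normalized $W_\xi$, and discretize the total weight as well. We obtain a set $\mathcal N\subset L^1(H)$ such that
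$$|\mathcal N|\le\varepsilon^{-Ck},\qquad\min_{w\in\mathcal N}\|A\xi-w\|_1\le Cn^2\varepsilon\quad\text{for every }\xi.\tag{3}$$

**No small net exists.** Fix $w\in L^1(H)$, draw $\xi$ uniformly, and put $X=\|A\xi-w\|_1$.

Let $\nu(x,y)$ count the $\varphi_{ij}$ that are nonzero at $(x,y)$. For fixed $j$ their supports are disjoint, so $\nu\le n$. Each support has area $4\delta$, so $\int_H\nu=rn$. By symmetry and Khintchine's inequality,
$$\mathbb EX\ge\mathbb E\|A\xi\|_1\ge\tfrac12\int_H\sqrt\nu\ge\tfrac12r\sqrt n.$$

Next we bound the Gram matrix of the $\varphi_{ij}$. For equal $j$ they are orthogonal, with squared norm $4\delta$. The autocorrelation of $\varphi$ is supported in $[-2\delta,2\delta]$, is bounded by $2\delta$, and has integral zero. It therefore has a primitive $\Psi$ supported in the same interval, with $|\Psi|\le4\delta^2$. For $j\ne j'$, writing $\Delta a=a_i-a_{i'}$ and $\Delta b=b_j-b_{j'}$,
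$$\langle\varphi_{ij},\varphi_{i'j'}\rangle=\frac{\Psi(\Delta a+\Delta b)-\Psi(\Delta a-\Delta b)}{\Delta b}.$$
For fixed $i,j,j'$, this is nonzero for at most four values of $i'$, and its size is at most $8\delta/|j-j'|$. All absolute row sums are thus $O(\delta\log n)$. It follows that $X$ is a convex function of $\xi$ whose Euclidean Lipschitz constant $L$ satisfies $L^2\le C(\log n)/n$.

Talagrand's inequality [12] states that a convex $L$-Lipschitz function of independent uniform signs satisfies $\Pr(|X-\mathbb EX|\ge t)\le Ce^{-ct^2/L^2}$, with absolute constants. Therefore
$$\Pr\big(X\le\tfrac14r\sqrt n\big)\le Ce^{-cn^2/\log n}.$$

Choose $n=\lfloor c'\varepsilon^{-2/3}\rfloor$, with $c'$ so small that the error in (3) is at most $\frac14r\sqrt n$. A union bound over $\mathcal N$ gives
$$1\le C\,\varepsilon^{-Ck}e^{-cn^2/\log n}.$$
Hence $k\ge c\,\varepsilon^{-4/3}/\log^2(1/\varepsilon)$ for small $\varepsilon$. ∎

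## S4. Upper Bound in Theorem 3

Let $\|h\|_W$ be the supremum of $|\int_Ah|$ over all wedges $A$, intersected with $\Omega$. For $g\in\mathcal J_M$ we have $|\langle h,g\rangle|\le M\|h\|_W$. Expanding the squares shows that parameters that are $\varepsilon/2$-optimal for $I'$ are $(\varepsilon/2+4M\|I-I'\|_W)$-optimal for $I$.

**Lemma 8.** *For each perfect square $m\ge4$ there are a bounded continuous map $\Xi:\mathcal I\to\mathbb R^{2m}$ and a number $\delta>0$ such that $|\Xi(I)-\Xi(I')|\le\delta$ implies $\|I-I'\|_W\le Cm^{-3/4}\sqrt{\log m}$, with $C$ absolute.*

*Proof.* Choose $N=m^{O(1)}$ sets $A_j$, with $N\ge m$, each an intersection or union of two half-planes, so that every wedge differs from one of them by area at most $1/m$. Let $\Pi$ average over the cells of a $\sqrt m\times\sqrt m$ grid. The boundary of $A_j$ meets $O(\sqrt m)$ cells, so $r_j=\mathbf 1_{A_j}-\Pi\mathbf 1_{A_j}$ satisfies $\|r_j\|\le Cm^{-1/4}$.

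The Carl–Pajor inequality [13] states that, for any $N$ vectors $r_j$ in a Hilbert space, there is a subspace $Y\subset\mathbb R^N$ of codimension less than $m$ on which
$$\Big\|\sum_jy_jr_j\Big\|\le C\max_j\|r_j\|\,\sqrt{\frac{\log(1+N/m)}m}\ \|y\|_1.$$
Here the factor multiplying $\|y\|_1$ is at most $\gamma=Cm^{-3/4}\sqrt{\log m}$.

By duality, for every $I\in\mathcal I$ the vector $(\langle I,r_j\rangle)_j$ is within $\gamma$ of $Y^\perp$ in the maximum norm. These vectors form a bounded subset of $\mathbb R^N$. A finite partition of unity therefore gives a bounded continuous $e(I)\in Y^\perp$ within $2\gamma$ of them. Put $\Xi(I)=(\Pi I,e(I))$, which lies in a space of dimension at most $2m$. The claim follows from
$$\int_{A_j}I=\langle\Pi I,\mathbf 1_{A_j}\rangle+\langle I,r_j\rangle.\qquad∎$$

Choose $m=O\big((M/\varepsilon)^{4/3}\log^{2/3}(M/\varepsilon)\big)$ so that the bound in Lemma 8 is at most $\varepsilon/(8M)$. We use a standard fact of dimension theory: a compact subset of $\mathbb R^d$ is covered by $d+1$ finite families of closed sets of diameter at most $\delta$, with the sets in each family pairwise disjoint. Apply it to the closure of $\Xi(\mathcal I)$, with $d=2m$.

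For each set with nonempty preimage under $\Xi$, choose one patch in that preimage and parameters that are $\varepsilon/2$-optimal for it. These parameters are $\varepsilon$-optimal on the whole preimage. Within one family the preimages are disjoint and closed, so Tietze's theorem extends the chosen constants to a single head. The resulting $2m+1$ heads are $\varepsilon$-accurate on all of $\mathcal I$. ∎
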